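\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stale Gradients up to the Edge of Stability:\\
Sharp Step-Size Thresholds for Coherent Coordinate Descent}
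\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherent Coordinate Descent (CoCD) is a deterministic zeroth-order optimizer that refreshes $B$ of $n$ stored partial derivatives per step and moves along all of them. With $K=n/B$, its existing linear-convergence theorem for $L$-smooth functions satisfying the Polyak--\L{}ojasiewicz (P\L{}) condition requires a learning rate of order $1/(nKL)$. In this work, we remove the factor $n$ and locate the boundary of stability. Let $\gamma\in[0,1]$ be the decay factor of the buffer and let $S=1+\gamma+\dots+\gamma^{K-1}$. We prove linear convergence, up to an explicit finite-difference floor, for all learning rates below $\sqrt{11/3}/(LS)\approx1.915/(LS)$, whereas convergence already fails on a quadratic at $2/(LS)$. For convex P\L{} objectives, the threshold is exactly $2/(LS)$. For general P\L{} objectives there is a phase transition: when $K\ge3$ and $B\ge4$, the threshold equals $2/(LS)$ if and only if $4K\gamma^K\le(1+\gamma)S$. For standard CoCD ($\gamma=1$) we also obtain the contraction factor $1-\mu/(KL)$, where $\mu$ is the P\L{} constant. This improves the earlier exponent by a factor of at least $n$ and has the best order possible for the method.
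\end{abstract}

\section{Introduction}

Zeroth-order optimization is used when a model can be evaluated but not differentiated. A full finite-difference gradient in $n$ variables costs $2n$ evaluations, so it is tempting to measure only a few partial derivatives per step and keep old values for the others. Coherent Coordinate Descent (CoCD), proposed by \citet{liang2026}, does this deterministically. It visits $K$ blocks of $B=n/K$ coordinates in turn, multiplies the older buffer entries by a factor $\gamma$, and steps along the whole buffer with learning rate $\alpha$.

The usefulness of this scheme depends on how much staleness restricts $\alpha$. The main theorem of \citet{liang2026} treats $\gamma=1$ and a vanishing finite-difference interval. For an $L$-smooth objective with P\L{} constant $\mu$, it states linear convergence when
\begin{equation}\label{eq:old}
\alpha<\frac{2}{L(1+n\tau)},\qquad \tau=K-1.
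\end{equation}
The resulting iteration count is of order $nK(L/\mu)$ per digit of accuracy. In function evaluations, this is $n$ times the cost of ordinary finite-difference gradient descent.

In this work, we show that staleness costs almost nothing. Before it is overwritten, a stored derivative is applied with total weight $\alpha S$, where $S=\sum_{j<K}\gamma^j$. The most one can hope for is therefore the condition $\alpha S<2/L$ of gradient descent. We prove that more than $95\%$ of this range is always available, and we determine when all of it is.

Our contributions are the following.
\begin{itemize}
\item \textbf{Linear convergence for every decay factor:} Under smoothness and the P\L{} condition alone, CoCD converges linearly whenever $\alpha LS<\sqrt{11/3}$. The result allows a positive finite-difference interval and bounds the resulting error floor (Theorem~\ref{thm:main}).
\item \textbf{Optimal order of the rate:} For $\gamma=1$ and $\alpha\le1/(KL)$, the contraction factor is $1-2\alpha\mu/(1+\alpha KL)$ (Theorem~\ref{thm:explicit}). This gives $O(KL/\mu)$ iterations per digit, and no constant learning rate achieves a better order.
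\item \textbf{Exact thresholds:} The full range $\alpha LS<2$ is available if $f$ is convex, and also for nonconvex $f$ if $4K\gamma^K\le(1+\gamma)S$. For $K\ge3$ and $B\ge4$ this inequality is necessary: whenever it fails, we construct a smooth P\L{} function on which CoCD cycles with $\alpha LS<2$ (Theorem~\ref{thm:cycle}).
\end{itemize}

\section{Related Works}

We relate these results to work on zeroth-order methods, on coordinate descent, and on stale gradients.

\subsection{Zeroth-Order Optimization}
The accuracy of finite-difference gradients is analyzed by \citet{berahas2022}. A memory of past partial derivatives appears in SEGA \citep{hanzely2018}. The closest relative of CoCD is gradient descent with the JAGUAR estimator \citep{veprikov2024}, which overwrites one uniformly random buffer entry per step. Under the P\L{} condition, with $\alpha=1/(4nL)$ and interval $\epsilon$, their Theorem~4 gives an expected error that decays like $\exp(-\mu t/(4nL))$ to a floor of order $nL^2\epsilon^2/\mu$.

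For $B=1$ and $\gamma=1$, our results give the cyclic method a floor of the same order, deterministically, with learning rates more than seven times larger. With exact partial derivatives, our explicit exponent is four times larger.

\subsection{Coordinate Descent}
For $\gamma=0$, CoCD is block cyclic coordinate descent, whose rates were studied by \citet{beck2013} for convex objectives and by \citet{cai2023} for nonconvex and P\L{} objectives. That method uses only fresh derivatives, so every step with $\alpha<2/L$ is a descent step and stability is immediate. For $\gamma>0$ the objective can increase along a convergent trajectory, and stability becomes the main difficulty.

\subsection{Optimization with Stale Gradients}
Learning rates inversely proportional to the delay are familiar from delayed gradient descent \citep{arjevani2020} and incremental aggregated methods \citep{feyzmahdavian2023}. Under the P\L{} condition, \citet{choi2023} allow $\alpha\le9/(10L\tau)$ when the whole gradient has a large delay $\tau$, and \citet{yazdani2021} treat asynchronous block updates with sufficiently small steps. Recently, \citet{gurbuzbalaban2026} characterized the convergence of delayed momentum methods on quadratics. These works concern different iterations, but they suggest the scale $1/(KL)$, and our Theorems~\ref{thm:error} and~\ref{thm:explicit} use the standard idea of charging the staleness error to recent steps. We know of no earlier result that identifies the stability threshold of a cyclic gradient buffer.

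For the threshold we borrow two other techniques. Combining two-point inequalities with multipliers comes from performance estimation and integral quadratic constraints \citep{drori2014,lessard2016,taylor2017}. Disproving convergence by interpolating a cycle with a Moreau envelope follows \citet{taylor2017} and \citet{goujaud2023a,goujaud2023b}. What we add is a choice of multipliers valid for all $K$ and $\gamma$, and a two-frequency cycle that matches the resulting condition on $\gamma$.

\section{Preliminaries}

This section fixes the setting and recalls the algorithm of \citet{liang2026}.

\subsection{Problem Formulation and Notation}
We minimize $f:\R^n\to\R$ with $f^*=\inf f>-\infty$. The iterates are $\bx_0,\bx_1,\dots$, and $\bg_t=\nabla f(\bx_t)$. Norms are Euclidean, and $t_+=\max\{t,0\}$.

\begin{assumption}[$L$-Smoothness]\label{asp:smooth}
The gradient of $f$ is $L$-Lipschitz.
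\end{assumption}

\begin{assumption}[P\L{} Condition]\label{asp:pl}
For some $\mu\in(0,L]$ and all $\bx$, $\|\nabla f(\bx)\|^2\ge2\mu(f(\bx)-f^*)$.
\end{assumption}

We let $\rho\in[0,1]$ be any number such that $f+\frac{\rho L}{2}\|\cdot\|^2$ is convex. This adds no hypothesis, since $\rho=1$ is always valid. For convex $f$ we can take $\rho=0$.

The optimizer measures central differences
\[
\tilde\nabla_i^\epsilon f(\bx)=\frac{f(\bx+\epsilon\mathbf e_i)-f(\bx-\epsilon\mathbf e_i)}{2\epsilon}
=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\nabla_if(\bx+v\mathbf e_i)\,dv .
\]
Smoothness gives $|\tilde\nabla_i^\epsilon f(\bx)-\nabla_if(\bx)|\le L\epsilon/2$. We write $\epsilon=0$ for exact partial derivatives.

\subsection{Optimizer State and Cyclic Dynamics}
Let $n=KB$ with $K\ge2$, and number the blocks $0,\dots,K-1$. The buffer has $n$ entries and starts at $\hg_{-1}=0$, as in the original pseudocode. Step $t\ge0$ of CoCD is
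\begin{equation}\label{eq:cocd}
\hg_t[i]=\begin{cases}\tilde\nabla^\epsilon_if(\bx_t)&\text{if $i$ is in block $t\bmod K$},\\ \gamma\,\hg_{t-1}[i]&\text{otherwise},\end{cases}
\qquad \bx_{t+1}=\bx_t-\alpha\hg_t .
\end{equation}
The results are expressed through
\[
S=\sum_{j=0}^{K-1}\gamma^j\in[1,K],\qquad \chi=\frac{2K\gamma^K}{(1+\gamma)S}.
\]
The number $\chi$ compares the weight of an entry when it is overwritten with its average weight. It increases from $0$ to $1$ as $\gamma$ does. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
S\ge K\gamma^{(K-1)/2},\qquad \chi\le\gamma^{K/2}.
\end{equation}

\section{Methodology: Lifetime Accounting}

Near the stability boundary, the staleness error is as large as the gradient and cannot be treated as a perturbation. We follow individual buffer entries instead.

\begin{definition}[Lifetime]
If coordinate $i$ is refreshed at step $s$, the \emph{lifetime} $(i,s)$ consists of the steps $s,\dots,s+K-1$ of that coordinate. Its data are the stored value $u=\hg_s[i]$ and the true derivatives $G_j=\bg_{s+j}[i]$ for $0\le j\le K$.
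\end{definition}

\textbf{Regrouping by Lifetimes.}
At age $j$, the coordinate moves by exactly $-\alpha\gamma^ju$. Smoothness bounds $f(\bx_{t+1})-f(\bx_t)$ by a sum of one term per coordinate. We sum this bound over time and regroup the terms by lifetimes. We may also add a multiple of $G_K^2-G_0^2$ to each group, since these terms telescope. Convergence then reduces to the sign of a single quadratic form in $u,G_0,\dots,G_K$, which does not involve the block size.

\textbf{The Source of Instability.}
On $\frac L2\|\bx\|^2$ with $\alpha LS=2$, every block changes sign in each lifetime. Consider a second, weak oscillation that turns by a right angle in each lifetime. When $\chi>1/2$, a nonconvex coupling between the two oscillations can sustain both of them at a slightly smaller learning rate. Appendix~\ref{app:cycle} carries out this construction.

\section{Theoretical Analysis}

We bound the staleness error in \S\ref{sec:error}, state the convergence theorems in \S\ref{sec:conv}, and give the matching obstructions in \S\ref{sec:stab}.

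\subsection{Approximation Error}\label{sec:error}
Let $\bg_t^\circ$ be $\bg_t$ with zeros in the coordinates that have not been refreshed at any of the steps $0,\dots,t$. Thus $\bg^\circ_t=\bg_t$ for $t\ge\tau=K-1$.

\begin{theorem}[Cumulative Error Bound]\label{thm:error}
Let Assumption~\ref{asp:smooth} hold, $\gamma=1$ and $\epsilon=0$. For all $T$ and all positive weights with $\omega_t\le\omega_{t+1}\le\frac K{K-1}\omega_t$,
\[
\sum_{t=0}^{T-1}\omega_{t+1}\|\bg_t^\circ-\hg_t\|^2\le K(K-1)L^2\sum_{t=0}^{T-1}\omega_{t+1}\|\bx_{t+1}-\bx_t\|^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\textbf{Interpretation.}
In root mean square, the error is less than $KL$ times the step length. The pointwise bound of \citet{liang2026} has the factor $n\tau L/2$ in its place.

\subsection{Global Convergence Analysis}\label{sec:conv}
Our main theorem covers every $\gamma$ and every $\epsilon$.

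\begin{theorem}[Linear Convergence of CoCD]\label{thm:main}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:pl} hold, $\gamma\in[0,1]$ and $\epsilon\ge0$. Put
\[
h_0=\begin{cases}2&\text{if }(1+\rho)\chi\le1,\\ \sqrt{11/3}&\text{otherwise}.\end{cases}
\]
Suppose that $0<\alpha<h_0/(LS)$, and let $\delta=1-\alpha LS/h_0$ and $\theta=10^{-4}\,\delta\alpha\mu\,(S/K)^2$. Then for all $t\ge0$,
\begin{equation}\label{eq:main}
f(\bx_t)-f^*\le\frac{C}{\delta^2}\,e^{-\theta t}\bigl(f(\bx_0)-f^*\bigr)+\frac{C}{\delta^3}\cdot\frac KS\cdot\frac{nL^2\epsilon^2}{\mu},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, $h_0=2$ for convex $f$ and any $\gamma$, and for arbitrary $f$ when $\chi\le1/2$. For standard CoCD, the lower half of the range admits much better constants.

\begin{theorem}[Explicit Rate for Standard CoCD]\label{thm:explicit}
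Let Assumptions~\ref{asp:smooth} and~\ref{asp:pl} hold, $\gamma=1$, $\epsilon=0$ and $0<\alpha\le1/(KL)$. Then
\[
f(\bx_t)-f^*\le\Bigl(1-\frac{2\alpha\mu}{1+\alpha KL}\Bigr)^{(t-\tau)_+}\bigl(f(\bx_0)-f^*\bigr).
\]
If the buffer is instead started at $\hg_0=\nabla f(\bx_0)$, the exponent can be replaced by $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\textbf{Comparison with the Earlier Rate.}
With $y=\alpha Ln\tau/2$, the contraction factor stated by \citet{liang2026} is $1-\theta_{\rm old}$, where
\[
\theta_{\rm old}=\frac{2\alpha\mu\,(1-y-\alpha L/2)}{(1+y)^2}\le\min\Bigl\{\frac{2\alpha\mu}{1+\alpha KL},\ \frac{\mu}{2Ln\tau}\Bigr\}.
\]
Here we used $n\tau\ge K$ and $y(1-y)/(1+y)^2\le1/8$. For $n\ge3$, the range \eqref{eq:old} lies inside that of Theorem~\ref{thm:explicit}, so our factor is at least as good at every learning rate covered before. At $\alpha=1/(KL)$ our exponent is $\mu/(KL)$, which is at least $n$ times the largest value of $\theta_{\rm old}$.

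\begin{remark}
With a zero initial buffer, the offset $\tau$ is unavoidable: if $\bg_0$ is supported on the last block, then $\bx_\tau=\bx_0$. We also note that the descent estimate of \citet{liang2026} replaces a step length by an upper bound in a term with a negative coefficient. Our proofs do not rely on that estimate.
\end{remark}

Without the P\L{} condition, the gradients still tend to zero on the whole range of Theorem~\ref{thm:main}.

\begin{theorem}[Gradient Convergence]\label{thm:stationary}
Let Assumption~\ref{asp:smooth} hold, let $\epsilon=0$, and let $\alpha$ and $\delta$ be as in Theorem~\ref{thm:main}. Then, with an absolute constant $C$,
\[
\sum_{t\ge0}\|\nabla f(\bx_t)\|^2\le\frac{C}{\alpha\delta^2}\Bigl(\frac KS\Bigr)^2\bigl(f(\bx_0)-f^*\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Stability Analysis}\label{sec:stab}
We now show that these guarantees leave little room for improvement.

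\textbf{The Quadratic Obstruction.}
On $f(\bx)=\frac12\sum_i\lambda_i\bx[i]^2$, central differences are exact, and each lifetime multiplies coordinate $i$ by $1-\alpha S\lambda_i$. A coordinate with $\lambda_i=L$ forces $\alpha LS<2$. If $L\ge4\mu$, a coordinate with $\lambda_i=\mu$ then retains at least a fraction $1-2\mu/L$ of its value every $K$ steps. Conversely, if $\gamma^K\ge1/4$, then $S\ge K/2$ by \eqref{eq:amgm}, and Theorem~\ref{thm:main} with $\alpha=1/(LS)$ has $\theta=\Omega(\mu/(KL))$. This proves the following.

\begin{corollary}[Iteration Complexity]
Let $\epsilon=0$, $\gamma^K\ge1/4$ and $L\ge4\mu$. With the best constant learning rate, the worst-case number of steps that CoCD needs to reduce the objective gap by a factor $\zeta$ is $\Theta\bigl(K\frac L\mu\log\frac1\zeta\bigr)$ as $\zeta\to0$.
\end{corollary}

\textbf{The Nonconvex Obstruction.}
The case distinction in Theorem~\ref{thm:main} reflects a real change in the behavior of the algorithm.

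\begin{theorem}[Cycles below the Quadratic Threshold]\label{thm:cycle}
Let $K\ge3$, $B\ge4$, $\chi>1/2$, $L>0$ and $\epsilon\ge0$. There exist a function satisfying Assumptions~\ref{asp:smooth} and~\ref{asp:pl} with $\mu=L/25$, a learning rate $0<\alpha<2/(LS)$, and a point $\bx_0$ such that the iterates \eqref{eq:cocd} satisfy $\bx_{t+4K}=\bx_t$ for all $t\ge K$, and $\inf_tf(\bx_t)>f^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

Fix $K$, $B$, $\gamma$ and $\epsilon=0$. The \emph{threshold} $h_*$ of a class of $L$-smooth functions is the supremum of all $h$ such that $f(\bx_t)\to f^*$ for every $f$ in the class, every $\bx_0$, and every $0<\alpha<h/(LS)$. Theorem~\ref{thm:main} and the two obstructions give our final result.

\begin{corollary}[Stability Thresholds]\label{cor:threshold}
For convex $L$-smooth P\L{} functions, $h_*=2$. For the class of all $L$-smooth P\L{} functions,
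\[
\begin{aligned}
h_*&=2&&\text{if }4K\gamma^K\le(1+\gamma)S,\\
\sqrt{11/3}\le h_*&<2&&\text{if }4K\gamma^K>(1+\gamma)S,\ K\ge3\text{ and }B\ge4,
\end{aligned}
\]
and $\sqrt{11/3}\le h_*\le2$ in the remaining cases.
\end{corollary}

\textbf{Impact of Fading Memory.}
\citet{liang2026} argued informally that $\gamma<1$ stabilizes CoCD. Corollary~\ref{cor:threshold} shows that it does so even after accounting for the smaller total weight $S$. For $\gamma=e^{-s/K}$ and $K\to\infty$ we have $\chi\to s/(e^s-1)$, so the transition occurs near $\gamma^K=0.285$. By \eqref{eq:amgm}, the choice $\gamma^K=1/4$ gives both the full range $\alpha LS<2$ and the optimal order of the rate, for every $K$.

\section{Conclusion and Future Work}

\textbf{Theoretical Contributions.}
Measured by the total weight given to each derivative, CoCD tolerates nearly the same steps as gradient descent. It tolerates exactly the same steps if the objective is convex or if $\chi\le1/2$, and the value $1/2$ cannot be increased. When $\gamma^K\ge1/4$, one sweep over the blocks is worth a constant fraction of a gradient step, however many blocks there are.

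\textbf{Limitations and Future Directions.}
For nonconvex objectives with $\chi>1/2$, which includes $\gamma=1$, we have located $h_*$ within $4.5\%$ but have not found its value. The counterexample needs $K\ge3$ and $B\ge4$. The absolute constants in Theorem~\ref{thm:main} are crude, and we do not claim that its dependence on $\delta$ or $K/S$ is optimal. Buffers with fewer than $n$ entries and budgets that do not divide $n$ are not treated.

\section*{Impact Statement}
This is a theoretical study of an existing optimizer. It may reduce the effort spent on tuning learning rates, and we see no specific societal risk arising from it.

\begin{thebibliography}{99}
\bibitem[Arjevani et~al.(2020)]{arjevani2020}
Y.~Arjevani, O.~Shamir, and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In \emph{ALT}, 2020. arXiv:1806.10188.

\bibitem[Beck and Tetruashvili(2013)]{beck2013}
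A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Berahas et~al.(2022)]{berahas2022}
A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. \emph{Foundations of Computational Mathematics}, 22, 2022.

\bibitem[Cai et~al.(2023)]{cai2023}
X.~Cai, C.~Song, S.~J. Wright, and J.~Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. In \emph{ICML}, 2023. arXiv:2212.05088.

\bibitem[Choi et~al.(2023)]{choi2023}
H.~J. Choi, W.~Choi, and J.~Seok. Non-ergodic linear convergence property of the delayed gradient descent under the strongly convexity and the Polyak--\L{}ojasiewicz condition. arXiv:2308.11984, 2023.

\bibitem[Drori and Teboulle(2014)]{drori2014}
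Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145, 2014.

\bibitem[Feyzmahdavian and Johansson(2023)]{feyzmahdavian2023}
H.~R. Feyzmahdavian and M.~Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. \emph{JMLR}, 24, 2023. arXiv:2109.04522.

\bibitem[Goujaud et~al.(2023a)]{goujaud2023a}
B.~Goujaud, A.~Dieuleveut, and A.~Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.

\bibitem[Goujaud et~al.(2023b)]{goujaud2023b}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem[G\"urb\"uzbalaban et~al.(2026)]{gurbuzbalaban2026}
M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat, and W.~U. Bajwa. DREAM: delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

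\bibitem[Hanzely et~al.(2018)]{hanzely2018}
F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik. SEGA: variance reduction via gradient sketching. In \emph{NeurIPS}, 2018.

\bibitem[Lessard et~al.(2016)]{lessard2016}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1), 2016.

\bibitem[Liang et~al.(2026)]{liang2026}
C.~Liang, X.~Sun, Q.~Wang, and D.~Rakita. Turning stale gradients into stable gradients: coherent coordinate descent with implicit landscape smoothing for lightweight zeroth-order optimization. In \emph{ICML}, 2026. arXiv:2605.14373.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Taylor et~al.(2017)]{taylor2017}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

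\bibitem[Veprikov et~al.(2024)]{veprikov2024}
A.~Veprikov, A.~Bogdanov, V.~Minashkin, and A.~Beznosikov. New aspects of black box conditional gradient: variance reduction and one point feedback. arXiv:2409.10442, 2024.

\bibitem[Yazdani and Hale(2021)]{yazdani2021}
K.~Yazdani and M.~Hale. Asynchronous parallel nonconvex optimization under the Polyak--\L{}ojasiewicz condition. arXiv:2102.04547, 2021.
\end{thebibliography}

\appendix

\section{Proofs of the Error Bound and the Explicit Rate}\label{app:error}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Put $\br_t=\bg_t^\circ-\hg_t$ and $\beta=K/(K-1)$. A coordinate of $\br_t$ is zero before its first refresh. Within a lifetime $(i,s)$ we have $\br_{s+j}[i]=G_j-G_0$ for $0\le j<K$, so
\[
\omega_{s+j+1}\,\br_{s+j}[i]^2\le j\beta^j\sum_{k<j}\omega_{s+k+1}(G_{k+1}-G_k)^2 .
\]
Since $(K-1)\beta=K$,
\[
\sum_{j=1}^{K-1}j\beta^j=\frac{\beta\bigl(1-K\beta^{K-1}+(K-1)\beta^K\bigr)}{(\beta-1)^2}=K(K-1).
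\]
Sum over all lifetimes and all $j$ with $s+j<T$. The left side of the theorem is then at most $K(K-1)\sum_{t<T}\omega_{t+1}\|\bg_{t+1}-\bg_t\|^2$, and smoothness finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Write $a=\alpha L$, $h=Ka\le1$, $F_t=f(\bx_t)-f^*$ and $\vartheta=2\alpha\mu/(1+h)$. Then $\vartheta\le1/K$, so Theorem~\ref{thm:error} applies to $\omega_t=(1-\vartheta)^{-(t-\tau)_+}$. The descent lemma gives $F_{t+1}-F_t\le-\alpha\ip{\bg_t^\circ}{\hg_t}+\frac{\alpha a}2\|\hg_t\|^2$. Substituting $\bg_t^\circ=\hg_t+\br_t$ yields
\begin{equation}\label{eq:explicit}
F_{t+1}-F_t+\frac{\alpha\|\bg_t^\circ\|^2}{1+h}
\le\frac\alpha{1+h}\Bigl[\Bigl(\frac{(1+h)a}2-h\Bigr)\|\hg_t\|^2+(1-h)\ip{\br_t}{\hg_t}+\|\br_t\|^2\Bigr].
\end{equation}
Let $H=\sum_{t<T}\omega_{t+1}\|\hg_t\|^2$. By Theorem~\ref{thm:error} and Cauchy--Schwarz,
\[
\sum_{t<T}\omega_{t+1}\|\br_t\|^2\le h(h-a)H,\qquad
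\sum_{t<T}\omega_{t+1}\ip{\br_t}{\hg_t}\le\sqrt{h(h-a)}\,H\le\Bigl(h-\frac a2\Bigr)H .
\]
The weighted sum of the brackets in \eqref{eq:explicit} is therefore at most
\[
\Bigl[\frac{(1+h)a}2-h+(1-h)\Bigl(h-\frac a2\Bigr)+h(h-a)\Bigr]H=0 .
\]
The left side of \eqref{eq:explicit} is at least $F_{t+1}-F_t$ for $t<\tau$. For $t\ge\tau$ it is at least $F_{t+1}-(1-\vartheta)F_t$, by the P\L{} condition. In both cases its product with $\omega_{t+1}$ is at least $\omega_{t+1}F_{t+1}-\omega_tF_t$. Hence $\omega_TF_T\le F_0$.

If $\hg_0=\bg_0$, regard all coordinates as refreshed at time $0$. Then $\bg_t^\circ=\bg_t$ for all $t$, and no entry is used more than $K$ times. Both proofs apply with $\omega_t=(1-\vartheta)^{-t}$.
\end{proof}

\section{Proofs of Convergence of CoCD}\label{app:main}

\textbf{Normalization.}
Let $L'=h_0/(\alpha S)$. Replacing $f$ by $f/L'$ and $\alpha$ by $\alpha L'$ does not change the iterates. After this replacement, $f$ is $\ell$-smooth with $\ell=1-\delta$, the function $f+\frac\rho2\|\cdot\|^2$ is convex, and the P\L{} constant is $\bar\mu=\mu/L'\le1$. In this appendix we write $h=h_0$, $q=\gamma^K$, and
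\[
\sigma_j=\frac{h\gamma^j}S,\qquad m_j=\sum_{k=j}^{K-1}\sigma_k,\qquad \bar m_j=m_j-\frac{\sigma_j}2 .
\]
A stored value $u$ of age $j$ moves its coordinate by $-\sigma_ju$. Unmarked sums run over $0\le j<K$. Since $m_j\le h\gamma^j$ and $\sum\gamma^{2j}\le S$,
\begin{equation}\label{eq:weights}
\sum\sigma_j=h\le2,\qquad \sum\sigma_j^2\le\frac4S,\qquad\sum m_j^2\le h^2S .
\end{equation}
Summing a geometric series gives, for every $\gamma\in[0,1]$,
\begin{equation}\label{eq:geom}
(1-\gamma)\bar m_j=\frac{1+\gamma}2\,\sigma_j-\frac{hq}S .
\end{equation}

\subsection{One Step}

\begin{lemma}\label{lem:step}
Let $\bx^+=\bx-\bs$, let $\bg$ and $\bg^+$ be the gradients at $\bx$ and $\bx^+$, and put $\bD=\rho\bs-(\bg^+-\bg)$. For all $0\le a\le\Lambda$,
\[
a\bigl(f(\bx^+)-f(\bx)\bigr)\le-\frac a2\ip{\bg+\bg^+}{\bs}+\Lambda\Bigl(\frac{\ip{\bs}{\bD}}2-\frac{\|\bD\|^2}{2(1+\rho)}-\frac\delta8\|\bD\|^2\Bigr).
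\]
\end{lemma}
\begin{proof}
A convex $M$-smooth function $\psi$ satisfies
\[
\psi(\mathbf y)\ge\psi(\bx)+\ip{\nabla\psi(\bx)}{\mathbf y-\bx}+\frac1{2M}\|\nabla\psi(\mathbf y)-\nabla\psi(\bx)\|^2
\]
\citep[Theorem~2.1.5]{nesterov2004}. Apply this to $\bx$ and $\bx^+$ in both orders, with $\psi=f+\frac\rho2\|\cdot\|^2$ and $M=\ell+\rho$. We have $\nabla\psi(\bx)-\nabla\psi(\bx^+)=\bD$, and the added quadratic contributes nothing to the left side below. Thus
\[
\Bigl|f(\bx^+)-f(\bx)+\frac12\ip{\bg+\bg^+}{\bs}\Bigr|\le\frac{\ip\bs\bD}2-\frac{\|\bD\|^2}{2(\ell+\rho)} .
\]
Now use $\frac1{\ell+\rho}\ge\frac1{1+\rho}+\frac\delta4$, and $ar\le\Lambda|r|$ for real $r$.
\end{proof}

\subsection{One Lifetime}
For arbitrary real numbers $u,G_0,\dots,G_K$, define the scalar counterparts of these terms:
\[
D_j=\rho\sigma_ju-(G_{j+1}-G_j),\qquad A_j=-\sigma_ju\,\frac{G_j+G_{j+1}}2,\qquad J_j=\frac{\sigma_juD_j}2-\frac{D_j^2}{2(1+\rho)} .
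\]
The next lemma is where the value of $h_0$ arises.

\begin{lemma}[Lifetime Inequality]\label{lem:critical}
There are numbers $a\in[0,1]$, $\Lambda\in[S,4S]$ and $\nu\in[0,S/K]$, depending only on $K,\gamma,\rho$, such that whenever $G_0=u$,
\[
\mathcal R:=a\sum A_j+\Lambda\sum J_j+\nu(G_K^2-G_0^2)\le0 .
\]
\end{lemma}
\begin{proof}
Put $e_j=G_{j+1}-G_j+\sigma_ju=(1+\rho)\sigma_ju-D_j$ and $E=\sum e_j$. Then $G_j=(1-\sum_{k<j}\sigma_k)u+\sum_{k<j}e_k$, and hence
\[
\sum A_j=-h\Bigl(1-\frac h2\Bigr)u^2-u\sum\bar m_je_j,\qquad J_j=\frac{\sigma_jue_j}2-\frac{e_j^2}{2(1+\rho)},\qquad G_K=(1-h)u+E .
\]
With $b_j=\frac12\Lambda\sigma_j-a\bar m_j+2\nu(1-h)$, this gives
\begin{equation}\label{eq:form}
\mathcal R=-(a+2\nu)h\Bigl(1-\frac h2\Bigr)u^2+u\sum b_je_j+\nu E^2-\frac\Lambda{2(1+\rho)}\sum e_j^2 .
\end{equation}

\emph{Case 1: $(1+\rho)\chi\le1$ and $h=2$.}
Choose $a=(1-\gamma)S=1-q$, $\Lambda=(1+\gamma)S$ and $\nu=q$. These lie in the required intervals. By \eqref{eq:geom}, $b_j=2q-2\nu=0$. Since $E^2\le K\sum e_j^2$,
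\[
\mathcal R\le\Bigl(Kq-\frac{(1+\gamma)S}{2(1+\rho)}\Bigr)\sum e_j^2=\frac{(1+\gamma)S}2\Bigl(\chi-\frac1{1+\rho}\Bigr)\sum e_j^2\le0 .
\]

\emph{Case 2: $(1+\rho)\chi>1$ and $h^2=11/3$.}
Here $\chi>1/2$. Choose
\[
a=1,\qquad\Lambda=2\sum\bar m_j=\sum(2j+1)\sigma_j,\qquad\nu=\frac\Lambda{4K}.
\]
We have $\sum(j+1)\gamma^j\le S^2\le\sum_{j,k<K}\gamma^{\max\{j,k\}}=\sum(2j+1)\gamma^j$. Hence $hS\le\Lambda\le2hS$, and the parameters lie in the required intervals. Moreover,
\[
\sum b_j=\tfrac12\Lambda h-\tfrac12\Lambda+\tfrac12\Lambda(1-h)=0 .
\]
Let $e_j'=e_j-E/K$. Then $\sum b_je_j=\sum b_je'_j$. Since $\rho\le1$, the last two terms of \eqref{eq:form} add up to at most $-\frac\Lambda4\sum(e_j')^2$. Completing squares gives
\begin{equation}\label{eq:case2}
\mathcal R\le\Bigl[\frac1\Lambda\sum b_j^2-\Bigl(1+\frac\Lambda{2K}\Bigr)h\Bigl(1-\frac h2\Bigr)\Bigr]u^2 .
\end{equation}

We bound the increments of $b_j$. Summing \eqref{eq:geom} shows that $(1-\gamma)\Lambda=(1+\gamma)h(1-\chi)$. Thus, for $0\le j\le K-2$,
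\[
b_{j+1}-b_j=\frac{\sigma_j}2\bigl(1+\gamma-(1-\gamma)\Lambda\bigr)=\frac{1+\gamma}2\,\sigma_j\bigl(1-h(1-\chi)\bigr)\ge0 .
\]
The numbers $(2j+1)/K^2$ form a probability distribution on $\{0,\dots,K-1\}$ with mean $(K-1)(4K+1)/(6K)\le2K/3$. Jensen's inequality, \eqref{eq:amgm} and Bernoulli's inequality give
\[
\frac{\Lambda S}{hK^2}=\sum\frac{2j+1}{K^2}\gamma^j\ge\gamma^{2K/3}\ge\chi^{4/3}\ge1-\frac43(1-\chi)\ge1-h(1-\chi).
\]
As $\sigma_j\le h/S$, it follows that $0\le b_{j+1}-b_j\le\Lambda/K^2$. Because the $b_j$ sum to zero,
\[
\frac1\Lambda\sum b_j^2=\frac1{\Lambda K}\sum_{0\le j<k<K}(b_k-b_j)^2\le\frac{\Lambda}{K^5}\cdot\frac{K^2(K^2-1)}{12}\le\frac\Lambda{12K}.
\]
Finally, $\sigma_j$ is nonincreasing, so Chebyshev's sum inequality gives $\Lambda/K\le h$. Therefore
\[
\Bigl(h+\frac{\Lambda h}{2K}\Bigr)\Bigl(1-\frac h2\Bigr)\ge\frac\Lambda K\Bigl(1-\frac{h^2}4\Bigr)=\frac\Lambda{12K},
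\]
and the bracket in \eqref{eq:case2} is nonpositive.
\end{proof}

We next use the slack $\delta$ to make this inequality strict and to allow $u\ne G_0$. Set $a'=a+\delta/16$ and $\Lambda'=\Lambda+\delta/16$. Then $\delta/16\le a'\le2$ and $a'\le\Lambda'\le5S$. Define
\[
\Phi_j=a'A_j+\Lambda'\Bigl(J_j-\frac\delta8D_j^2\Bigr),\qquad N=u^2+S\sum D_j^2,\qquad\xi=u-G_0 .
\]

\begin{lemma}\label{lem:strict}
For all real $u,G_0,\dots,G_K$,
\begin{align}
\sum\Phi_j+\nu(G_K^2-G_0^2)&\le-\frac\delta{20}N+9|\xi|\sqrt N,\label{eq:strict}\\
\max_{0\le j\le K}G_j^2&\le20\,\frac KS\,(N+\xi^2),\label{eq:Gbound}\\
\sum|\Phi_j|+\nu G_K^2&\le42\,(N+\xi^2).\label{eq:size}
\end{align}
\end{lemma}
\begin{proof}
By the definition of $D_j$,
\begin{equation}\label{eq:G}
G_j=u-\xi+\rho u\sum_{k<j}\sigma_k-\sum_{k<j}D_k .
\end{equation}
Suppose first that $\xi=0$. By \eqref{eq:G} and \eqref{eq:weights},
\[
\sum(A_j+J_j)\le-\Bigl(h+\frac{\rho h^2}2\Bigr)u^2+u\sum m_jD_j\le-\frac h2u^2+\frac h2S\sum D_j^2 .
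\]
The left side of \eqref{eq:strict} equals $\mathcal R+\frac\delta{16}\sum(A_j+J_j)-\frac{\delta\Lambda'}8\sum D_j^2$. By Lemma~\ref{lem:critical}, it is at most $-\frac{\delta h}{32}u^2-\frac\delta{16}S\sum D_j^2\le-\delta N/20$.

For general $\xi$, apply this to the numbers $G_j+\xi$, which have the same $D_j$ and $N$. Undoing the shift adds $a'hu\xi-2\nu\xi(G_K-G_0)$ to the left side. Here
\[
|G_K-G_0|\le2|u|+\Bigl(K\sum D_j^2\Bigr)^{1/2}\le\sqrt{5KN/S},
\]
so the added term is at most $(4+2\sqrt5)|\xi|\sqrt N$. This proves \eqref{eq:strict}.

In the same way, $|G_j|\le|\xi|+3|u|+(K\sum_kD_k^2)^{1/2}\le|\xi|+\sqrt{10KN/S}$. This gives \eqref{eq:Gbound} and $\nu G_K^2\le20(N+\xi^2)$. Using \eqref{eq:G} and \eqref{eq:weights} once more,
\[
\sum|A_j|\le2|u\xi|+6u^2+|u|\sum m_j|D_j|\le\xi^2+8N,
\]
\[
\Lambda'\sum\Bigl|J_j-\frac\delta8D_j^2\Bigr|\le5|u|\Bigl(S\sum D_j^2\Bigr)^{1/2}+\frac{25}8S\sum D_j^2\le6N .
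\]
Hence $\sum|\Phi_j|\le2\xi^2+22N$, and \eqref{eq:size} follows.
\end{proof}

\subsection{Summing over Lifetimes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove \eqref{eq:main} at a fixed time $T\ge1$.

\emph{Step 1: completing the lifetimes.}
We extend $\bx_0,\dots,\bx_T$ to an auxiliary trajectory indexed by $-K\le t\le T+K$. For $t<0$, put $\bx_t=\bx_0$ and $\bg_t=\bg_0$, and let every scheduled refresh store $0$. For $t\ge T$, continue \eqref{eq:cocd}, but again let every refresh store $0$. From time $T$ on, take function values and gradients from
\[
Q(\bx)=f(\bx_T)+\ip{\bg_T}{\bx-\bx_T}+\frac\ell2\|\bx-\bx_T\|^2\ \ge\ f(\bx)\ \ge\ f^* .
\]
Write $F_t=f(\bx_t)-f^*$ for $t\le T$ and $F_t=Q(\bx_t)-f^*$ for $t\ge T$. The function $Q$ is convex and $\ell$-smooth, and it agrees with $f$ to first order at $\bx_T$. So Lemma~\ref{lem:step} applies to every step of this trajectory.

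Let $\mathcal L$ be the set of lifetimes $(i,s)$ with $-K\le s<T$. Each pair of a coordinate and a step $0\le t<T$ belongs to exactly one of them. Apply Lemma~\ref{lem:step} with $(a',\Lambda')$. A coordinate at age $j$ of a lifetime in $\mathcal L$ contributes $\Phi_j$ to the right side. Any other coordinate does not move in that step, so its contribution is nonpositive.

Let $\omega_t=\exp(\theta\min\{t_+,T\})$. Multiply the inequality for step $t$ by $\omega_{t+1}$ and sum over $-K\le t<T+K$. This gives
\begin{equation}\label{eq:sum}
a'\omega_TF_{T+K}\le a'F_0+a'\sum_{t=0}^{T-1}(\omega_{t+1}-\omega_t)F_t+\sum_{\mathcal L}\sum_j\omega_{s+j+1}\Phi_j .
\end{equation}

\emph{Step 2: the weighted lifetime inequality.}
For each lifetime in $\mathcal L$, define
\[
W=\sum\omega_{s+j+1}\Phi_j+\nu(\omega_{s+K}G_K^2-\omega_sG_0^2)+\frac1{\bar\mu}\sum(\omega_{s+j+1}-\omega_{s+j})G_j^2 .
\]
The P\L{} condition gives $a'F_t\le\|\bg_t\|^2/\bar\mu$ for $0\le t<T$. The terms containing $\nu$ telescope along each coordinate, and their total is at least $-\nu\|\bg_0\|^2$. Hence \eqref{eq:sum} implies
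\begin{equation}\label{eq:sum2}
a'\omega_TF_{T+K}\le a'F_0+\nu\|\bg_0\|^2+\sum_{\mathcal L}W .
\end{equation}
The value of $\theta$ in the theorem equals $10^{-4}\delta h\bar\mu S/K^2$. Within a lifetime, the weights thus lie between $\omega_s$ and $(1+\lambda)\omega_s$, where
\[
\lambda=e^{K\theta}-1\le\frac{\delta\bar\mu S}{3720K}.
\]
By Lemma~\ref{lem:strict},
\[
\frac W{\omega_s}\le-\frac\delta{20}N+9|\xi|\sqrt N+\lambda\Bigl(42+\frac{20K}{S\bar\mu}\Bigr)(N+\xi^2).
\]
The last term is at most $\frac\delta{60}(N+\xi^2)$, and $9|\xi|\sqrt N\le\frac\delta{60}N+\frac{1215}\delta\xi^2$. Therefore
\begin{equation}\label{eq:W}
W\le\omega_s\Bigl(-\frac\delta{60}N+\frac{1216}\delta\xi^2\Bigr).
\end{equation}

\emph{Step 3: the measurement errors.}
For $s<0$ we have $\omega_s=1$ and $\xi=-\bg_0[i]$. The squares of these errors add up to $\|\bg_0\|^2\le2F_0$. For each $s\ge0$ there are $B$ lifetimes, each with $|\xi|\le\ell\epsilon/2$, and $\sum_{s=0}^{T-1}\omega_s\le\omega_T/\theta$. Combining \eqref{eq:sum2} and \eqref{eq:W},
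\begin{equation}\label{eq:energy}
a'\omega_TF_{T+K}+\frac\delta{60}\sum_{\mathcal L}\omega_sN\le\frac{2436}\delta F_0+\frac{304\,B\ell^2\epsilon^2}{\delta\theta}\,\omega_T .
\end{equation}

\emph{Step 4: returning to time $T$.}
Since $Q\ge f^*$, we have $\|\nabla Q(\bx_{T+K})\|^2\le2F_{T+K}$. Expanding $Q$ at $\bx_{T+K}$ then gives
\[
F_T\le2F_{T+K}+\|\bx_T-\bx_{T+K}\|^2 .
\]
After time $T$, each coordinate moves by at most $2|u|$, where $u$ is the stored value of its last lifetime in $\mathcal L$. That lifetime has $\omega_s\ge\omega_T/2$. Thus $\omega_T\|\bx_T-\bx_{T+K}\|^2\le8\sum_{\mathcal L}\omega_sN$. With $a'\ge\delta/16$ and \eqref{eq:energy}, we obtain
\[
F_T\le\frac{480}\delta\Bigl(\frac{2436}\delta e^{-\theta T}F_0+\frac{304\,B\ell^2\epsilon^2}{\delta\theta}\Bigr).
\]
Multiply by $L'$ to undo the normalization. Since $L'B\ell^2/\theta=10^4\,nKL^2/(h_0\delta\mu S)$, this is \eqref{eq:main}.
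\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Repeat Steps 1--3 with $\omega_t=1$ and $\epsilon=0$. The terms containing $\bar\mu$ or $\theta$ are then absent, so the P\L{} condition is not used. We obtain $\sum_{\mathcal L}(N+\xi^2)=O(F_0/\delta^2)$. By \eqref{eq:Gbound},
\[
\sum_{t=0}^{T-1}\|\bg_t\|^2\le\frac{20K^2}S\sum_{\mathcal L}(N+\xi^2)=O\Bigl(\frac{K^2F_0}{S\delta^2}\Bigr).
\]
Undoing the normalization introduces the factor $L'=h_0/(\alpha S)$. Now let $T\to\infty$.
\end{proof}

\section{Proof of Instability below the Quadratic Threshold}\label{app:cycle}

We prove Theorem~\ref{thm:cycle}, first for $L=1$. We construct the periodic motion of one block, and then a function that produces this motion from a zero buffer. Note that $\chi>1/2$ implies $\gamma>0$.

\subsection{The Periodic Motion}
For $h\in(1,2]$, let $\sigma_j=h\gamma^j/S$. For $0\le j\le K$, put $v_j=j/K$ and
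\[
Y_j=\frac h2-\sum_{k<j}\sigma_k,\qquad Z_j=Y_j+\frac{\iu h}2,\qquad\Pi_j=(Z_0-1)(1-v_j+\iu v_j),
\]
where $\iu^2=-1$. Then $Y_K=-Y_0$, $Z_K=\iu Z_0$ and $\Pi_K=\iu\Pi_0$. Extend the sequences to all integers by $Y_{k+K}=-Y_k$, $Z_{k+K}=\iu Z_k$ and $\Pi_{k+K}=\iu\Pi_k$. Using the sequences for $h=2$, define the $4K$-periodic function
\[
r(k)=\sum_{j=0}^{K-1}\operatorname{Re}\Bigl[\overline{\Pi_j}\Bigl(Z_{j+k}-\frac12\Pi_{j+k}\Bigr)\Bigr].
\]
It satisfies $r(k+2K)=-r(k)$.

\begin{lemma}\label{lem:rot}
If $K\ge3$ and $\chi>1/2$, then $|r(1)|+\gamma|r(-1)|<(1+\gamma)r(0)$.
\end{lemma}
\begin{proof}
At $h=2$ we have $\Pi_j=-v_j+\iu(1-v_j)$. Thus, for $0\le j,k\le K$,
\[
M(j,k):=\operatorname{Re}\Bigl[\overline{\Pi_j}\Bigl(Z_k-\frac12\Pi_k\Bigr)\Bigr]=-v_jY_k-v_jv_k+\frac{1+v_k-v_j}2 .
\]
The summand defining $r$ is $K$-periodic in $j$. With sums over $0\le j<K$, we therefore have $r(0)=\sum M(j,j)=\sum M(j+1,j+1)$, $r(1)=\sum M(j,j+1)$ and $r(-1)=\sum M(j+1,j)$. Subtracting,
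\[
r(0)-r(1)=-\sum v_j\sigma_j-\frac1{2K},\qquad r(0)-r(-1)=\sum v_{j+1}\sigma_j-\frac1{2K}.
\]
The sum $\sum(\gamma v_{j+1}-v_j)\sigma_j$ telescopes to $2\gamma^K/S$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma:=(1+\gamma)r(0)-r(1)-\gamma r(-1)=\frac{1+\gamma}K\Bigl(\chi-\frac12\Bigr)>0 .
\end{equation}

It remains to consider the signs of $r(\pm1)$. Since $\sigma_j$ is nonincreasing, $Y_j\le1-2v_j$. Together with $\sum v_jv_{j+1}=(K^2-1)/(3K)$, this gives
\[
r(\pm1)\ge\frac{K^2-1}{3K}\pm1 .
\]
So $r(1)>0$ always, and $r(-1)>0$ for $K\ge4$. If $r(-1)\ge0$, the lemma follows from \eqref{eq:Gamma}.

Otherwise $K=3$ and $-1/9\le r(-1)<0$. Here $Y_0=1$, $Y_1=1-2/S$ and $Y_2=-1+2\gamma^2/S$, so $r(-1)=(13+\gamma-17\gamma^2)/(9S)$. This is negative only if $\gamma>0.9$. As $\chi$ increases with $\gamma$, we then have $\chi>4.374/5.149>5/6$. By \eqref{eq:Gamma}, $\Gamma>(1+\gamma)/9\ge2\gamma|r(-1)|$, which is the required inequality.
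\end{proof}

Let $(\pi_k)$ be a real sequence with $\pi_{k+K}=-\pi_k$ and $\pi_0<0$. For small $\eta>0$, set $h=2+2\eta\pi_0\in(1,2)$, and define vectors in $\R\times\mathbb C\cong\R^3$ by
\[
X_k=(Y_k,\sqrt\eta\,Z_k),\qquad P_k=(\eta\pi_k,\sqrt\eta\,\Pi_k),\qquad G_k=X_k-P_k .
\]
The choice of $h$ gives $G_0=(1,\sqrt\eta)$, so $X_{j+1}=X_j-\sigma_jG_0$ for $0\le j<K$. A shift of the index by $K$ applies the same orthogonal map $(y,z)\mapsto(-y,\iu z)$ to all three sequences. Consequently they are $4K$-periodic, and
\begin{equation}\label{eq:profile}
X_{kK+j+1}=X_{kK+j}-\sigma_jG_{kK}\qquad(k\in\mathbb Z,\ 0\le j<K).
\end{equation}
Define
\[
\mathcal C(k)=\sum_{j=0}^{K-1}\Bigl\langle P_j,\,X_{j+k}-\frac12P_{j+k}\Bigr\rangle,\qquad c=\frac34\sum_{j=0}^{K-1}\|P_j\|^2 .
\]
Both sums may be taken over any $K$ consecutive values of $j$.

\begin{lemma}\label{lem:corr}
One can choose $\pi$ and $\eta$ so that $\mathcal C(0)>c$, and $\mathcal C(0)>\mathcal C(k)$ for all $k\not\equiv0\pmod{4K}$.
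\end{lemma}
\begin{proof}
Let $\mathcal V$ be the $K$-dimensional space of real sequences that change sign under a shift by $K$. For $\pi\in\mathcal V$, put $a(k)=\sum_{j=0}^{K-1}\pi_jY_{j+k}$, with $Y$ taken at $h=2$. Then $a\in\mathcal V$. For fixed $\pi$ and $\eta\to0$,
\begin{equation}\label{eq:limit}
\mathcal C(k)/\eta\to a(k)+r(k),\qquad\limsup c/\eta\le K .
\end{equation}
At $h=2$, the quantity $(1+\gamma)Y_k-Y_{k+1}-\gamma Y_{k-1}$ vanishes for $0<k<K$. For $k=0$ it equals $\kappa:=\sigma_0+\gamma\sigma_{K-1}>0$. Hence
\begin{equation}\label{eq:invert}
(1+\gamma)a(k)-a(k+1)-\gamma a(k-1)=\kappa\,\pi_{-k}.
\end{equation}
The linear map $\pi\mapsto a$ is thus injective, and so it is a bijection of $\mathcal V$. We may prescribe $a$ at the indices $-1,0,\dots,K-2$, which include $1$ because $K\ge3$. Take
\[
a(0)=H,\qquad a(\pm1)=H+r(0)-|r(\pm1)|-\beta,\qquad a(k)=0\quad(2\le k\le K-2).
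\]
By \eqref{eq:invert},
\[
\kappa\pi_0=|r(1)|+\gamma|r(-1)|-(1+\gamma)r(0)+(1+\gamma)\beta .
\]
Lemma~\ref{lem:rot} lets us fix $\beta>0$ so that $\pi_0<0$ for every $H$. It also gives $r(0)>0$.

We compare $a(k)+r(k)$ with its value $H+r(0)$ at $k=0$. For $k\equiv\pm1\pmod{2K}$, it is at most $H+r(0)-\beta$. For $k\equiv2K\pmod{4K}$, it equals $H-r(0)$. For every other nonzero residue modulo $4K$, it stays bounded above as $H\to\infty$, because $a(k)$ is $0$ or $-H+O(1)$. Fix $H>K$ so large that $k=0$ is the unique maximizer modulo $4K$. By \eqref{eq:limit}, the finitely many strict inequalities of the lemma hold for all small $\eta$.
\end{proof}

\subsection{The Objective}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Fix $\pi$, $\eta$ and $h\in(1,2)$ as in Lemma~\ref{lem:corr}, and let $\alpha=h/S$.

\emph{Step 1: the trajectory.}
Put $m_t=\sum_{j=t}^{K-1}\sigma_j$, so that $m_0=h>m_1>\dots>m_{K-1}>0$ and $m_t=0$ for $t\ge K$. Let $R>0$ be a parameter. For $t\ge0$, define $\bx_t,\bg_t\in\R^n$ as follows.
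\begin{itemize}
\item In the first three coordinates of block $b$, they equal $X_{(t-b)_+}$ and $G_{(t-b)_+}$.
\item In the fourth coordinate of block $0$, they equal $Rm_t$ and $Rm_t/h$.
\item All other coordinates are zero.
\end{itemize}
Suppose that the derivatives measured at $\bx_t$ are the corresponding entries of $\bg_t$. Then $(\bx_t)$ is the trajectory \eqref{eq:cocd}. Indeed, block $b$ rests until time $b$, after which its first three coordinates follow \eqref{eq:profile}. The fourth coordinate of block $0$ stores $R$ at time $0$, reaches $0$ at time $K$, and stays there. The pairs $(\bx_t,\bg_t)$ are $4K$-periodic for $t\ge K$, so we only need to realize those with $0\le t<5K$.

\emph{Step 2: supporting hyperplanes.}
Put $\lambda=R^2(1-h^{-2})/4$, and for $0\le t<5K$ let
\[
\bp_t=\bx_t-\bg_t,\qquad\bw_t=\bx_t-\tfrac12\bp_t,\qquad c_t=c+\lambda m_t^2,\qquad \mathcal A_t(\bw)=\ip{\bp_t}{\bw}-c_t .
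\]
We claim that for large $R$,
\begin{equation}\label{eq:support}
\mathcal A_t(\bw_t)>0,\qquad \mathcal A_t(\bw_t)>\mathcal A_s(\bw_t)\quad(s\ne t),\qquad c_t\ge\tfrac34\|\bp_t\|^2 .
\end{equation}
For $s,t\ge K$ we have $\ip{\bp_s}{\bw_t}=\mathcal C(t-s)$ and $c_t=c=\frac34\|\bp_t\|^2$, so these cases follow from Lemma~\ref{lem:corr}. In general, the fourth coordinate of block $0$ contributes $2\lambda m_sm_t$ to $\ip{\bp_s}{\bw_t}$, and the other coordinates do not depend on $R$. As $R\to\infty$,
\begin{align*}
\mathcal A_t(\bw_t)&=\lambda m_t^2+O(1),\\
\mathcal A_t(\bw_t)-\mathcal A_s(\bw_t)&=\lambda(m_t-m_s)^2+O(1),\\
c_t-\tfrac34\|\bp_t\|^2&=\tfrac12R^2m_t^2\bigl(1-\tfrac1h\bigr)\bigl(\tfrac2h-1\bigr)+O(1).
\end{align*}
The first and third expressions tend to $+\infty$ if $t<K$. The second does so if $s\ne t$ and $\min\{s,t\}<K$. This proves \eqref{eq:support}.

\emph{Step 3: interpolation.}
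Define
\[
\varphi_0(\bw)=\max\Bigl\{0,\max_{0\le s<5K}\mathcal A_s(\bw)\Bigr\},\qquad
\varphi(\bx)=\min_{\bw}\bigl\{\varphi_0(\bw)+\|\bx-\bw\|^2\bigr\},\qquad
f(\bx)=\tfrac12\|\bx\|^2-\varphi(\bx).
\]
The Moreau envelope $\varphi$ is convex and $2$-smooth, so $f$ is $1$-smooth. Moreover, $\nabla\varphi(\bx)=\bp$ if and only if $\bp\in\partial\varphi_0(\bx-\bp/2)$. By \eqref{eq:support}, $\varphi_0=\mathcal A_t$ near $\bw_t$. Hence $\nabla\varphi=\bp_t$ near $\bx_t$. It follows that $\nabla f(\bx_t)=\bg_t$ and that $f$ is quadratic near each $\bx_t$. Central differences at these finitely many points are therefore exact for all sufficiently small intervals, and Step~1 applies.

\emph{Step 4: the P\L{} condition.}
Fix any $\bx$, and let $\bp=\nabla\varphi(\bx)$ and $\bw=\bx-\bp/2$. As a subgradient of $\varphi_0$ at $\bw$, the vector $\bp$ has the form $\sum_s\zeta_s\bp_s$, where $\zeta_s\ge0$, $\sum_s\zeta_s\le1$, and $\mathcal A_s(\bw)\ge0$ whenever $\zeta_s>0$. By \eqref{eq:support} and Cauchy--Schwarz,
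\[
\ip\bp\bw\ge\sum_s\zeta_sc_s\ge\frac34\sum_s\zeta_s\|\bp_s\|^2\ge\frac34\|\bp\|^2 .
\]
Thus $\ip\bp\bx\ge\frac54\|\bp\|^2$, and so $\|\nabla\varphi(\bx)\|\le\frac45\|\bx\|$ for all $\bx$. Also, $\varphi\ge0$ and $\varphi(0)=0$. Integrating along rays gives
\[
\tfrac1{10}\|\bx\|^2\le f(\bx)\le\tfrac12\|\bx\|^2,\qquad\|\nabla f(\bx)\|^2\ge\tfrac1{25}\|\bx\|^2\ge\tfrac2{25}f(\bx).
\]
So $f^*=0$, and $f$ satisfies the P\L{} condition with $\mu=1/25$. At every step, the block being refreshed has first coordinate $\pm h/2$. Hence $f(\bx_t)\ge h^2/40$ for all $t$.

Finally, for given $L$ and $\epsilon$, use the function $Ld^2f(\bx/d)$, the starting point $d\bx_0$ and the learning rate $h/(LS)$. For sufficiently large $d$, central differences with interval $\epsilon$ are exact at all points $d\bx_t$, and these points are the iterates.
\end{proof}

\end{document}
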